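# What an Eagerly Updated Automaton Learns in a Two Class M/M/1 Queue, and What Its Mistakes Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stable non-preemptive queue with two Poisson classes and exponential service times of unknown means is scheduled by the reward-inaction automaton of Meybodi and Lakshmivarahan. We study their variant in which the automaton is updated whenever the class it draws is non-empty. With step lengths $1/(k+2)$ it converges almost surely to a randomised priority determined by the parameters. With a small constant step length it stays near that priority, with high probability, for an exponentially long time. The learned priority may be the correct order, the reversed order or a proper mixture, and we find the boundaries explicitly.

The error is nevertheless cheap. Over all arrival and service rates with load $\rho$, the largest ratio of the mean waiting time under the learned priority to that under the correct order is
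$$1+\Big(\frac{e-1}{2}+o(1)\Big)\sqrt{1-\rho}\qquad(\rho\to1).$$
This ratio is bounded by an absolute constant over all loads $\rho<1$.

## INTRODUCTION

When two classes of jobs share a server, the mean waiting time is minimised by giving priority to the class with the smaller mean service time [1]. A scheduler that does not know the means must learn this order from the jobs it serves. In many of its decisions only one class is present. Should it learn from those decisions too?

More formally, let class $i=1,2$ arrive at Poisson rate $\lambda_i>0$ and have exponential service times of mean $m_i$, all independent. There is one server, which never preempts and never idles while a job waits. The queues are unbounded and initially empty, and each class is served in order of arrival. Put $\rho_i=\lambda_im_i$.

**(A1)** The parameters are unknown to the scheduler, $m_1<m_2$, and $\rho=\rho_1+\rho_2<1$.

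Varshavskii, Meleshina and Tsetlin [2] approached this problem with counter automata. Meybodi and Lakshmivarahan [3] (see also [4]) used a reward-inaction automaton that is updated only when both queues are non-empty. They showed that a small step length yields the correct order with probability close to one. They also proposed, as a possibly faster variant, updating whenever the class drawn is non-empty. We call this the *eager* algorithm. They noted that their proof then needs an extra condition, such as class 1 being the more likely to be present. We ask what the eager algorithm learns without such a condition, and how much waiting its answer costs.

The infallibility theorems for reward-inaction concern independent payoffs [5] or ergodic payoff sequences fixed in advance [6]. They do not apply here, because favouring a class empties its queue and so removes its rewards. Models of telephone routing [7], [8] postulate a monotone feedback of this kind and find equilibria at which the actions' penalties are equalised. Here the feedback has to be derived from the queue.

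For a fixed randomised priority, monotonicity and approximations of the mean waits are given in [9], but no closed form is available [10]. A discrete-time version has been treated by boundary value problems and power series [11]. Our cost bound needs an estimate that is uniform in the load, the arrival mix and the randomisation. We obtain one by bounding the mean length of a queue by the inverse square of the probability that it is empty (Lemma 5). To our knowledge both this inequality and the three theorems below are new.

Section 2 gives the algorithm and the results, Section 3 the proofs, and Section 4 some remarks.

## THE EAGER ALGORITHM AND STATEMENT OF RESULTS

Choose the unit of time so that $\lambda_1+\lambda_2=1$. The mean waiting time then equals the mean number of waiting jobs. Write
$$\eta=1-\rho,\qquad W_0=\lambda_1m_1^2+\lambda_2m_2^2,\qquad s=m_1/m_2,\qquad \alpha=1-s .$$

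### The Dynamic Threshold

As in [3], $T(k)$ is the average of the two classes' sample mean service times after $k$ services. A class not yet served is assigned sample mean 1. Almost surely $T(k)\to T^*=(m_1+m_2)/2$. Put
$$d_i(T)=1-e^{-T/m_i},\qquad d_i=d_i(T^*),\qquad \delta=1-d_2/d_1 .$$
The number $\delta\in(0,1)$ depends only on $s$.

### The Learning Algorithm

Fix step lengths $\theta_k\in(0,1)$ and let $p(0)=1/2$.

**Step 1:** When service $k+1$ is about to begin, draw class 1 with probability $p(k)$ and class 2 otherwise. Serve the class drawn if it is non-empty, and the other class if not.

**Step 2:** The draw is *rewarded* if its class was non-empty and the job took at most $T(k)$. Put
$$p(k+1)=\begin{cases}p(k)+\theta_k(1-p(k))&\text{after a rewarded draw of class 1,}\\ (1-\theta_k)p(k)&\text{after a rewarded draw of class 2,}\\ p(k)&\text{otherwise.}\end{cases}$$

**Step 3:** Update the threshold and return to Step 1.

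**(A2)** Draws and updates take no time.

### The Learned Priority

By *priority $x$* we mean Step 1 with $p(k)$ frozen at $x\in[0,1]$. Let $W(x)$ be its stationary mean waiting time, so that $W(1)$ is the optimum. Let $r_i(x)$ be the stationary probability that queue $i$ is non-empty at a decision. Define
$$h(x)=d_1r_1(x)-d_2r_2(x).\tag{1}$$
Lemma 1 shows that $h$ is continuous and strictly decreasing. Let
$$p^*=\begin{cases}1&\text{if }h(1)\ge0,\\0&\text{if }h(0)\le0,\\ \text{the zero of }h&\text{otherwise.}\end{cases}$$

These three cases are explicit. Lemma 2 shows that if class $i$ has strict priority over class $j$, then $r_i=\lambda_i$ and
$$1-r_j=\frac{\eta\,u(1-u)\,\big(1+m_j(u+\lambda_j)\big)(1+m_i\lambda_j)}{\lambda_j(1+m_j\lambda_j)},\tag{2}$$
where $u\in(0,1)$ solves $(1-u)(1+m_iu)=\lambda_i$.

Assumptions A1 and A2 are in force throughout.

**Theorem 1.**

(a) *If $\theta_k=1/(k+2)$, then almost surely $p(k)\to p^*$ and the average waiting time of the first $k$ jobs served tends to $W(p^*)$.*

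(b) *Let $\theta_k\equiv\theta$. For every $a>0$ there are $t_1,c_1>0$ such that*
$$\lim_{\theta\to0}P\big[\,|p(k)-p^*|\le a\ \text{ for all } t_1/\theta\le k\le e^{c_1/\theta}\,\big]=1 .$$

(c) *If $\theta_k\equiv\theta$ and either $h(1)>0$ or $h(0)<0$, then $P[\lim_kp(k)=p^*]\to1$ as $\theta\to0$.*

In particular, when $h(0)<0$ a small step length makes the wrong order nearly certain. This happens at all sufficiently light loads if $\lambda_1$ and $s$ are fixed with $\lambda_1d_1<\lambda_2d_2$. Our main result bounds the damage.

**Theorem 2.** *Let $R(\rho)$ be the supremum of $W(p^*)/W(1)$ over all parameters with load $\rho$. There is an absolute constant $C$ such that $R(\rho)\le1+C\rho\sqrt{1-\rho}$ for $0<\rho<1$. Moreover,*
$$\lim_{\rho\to1}\frac{R(\rho)-1}{\sqrt{1-\rho}}=\frac{e-1}{2}.\tag{3}$$

For comparison, the same supremum for service in order of arrival is $1/(1-\rho)$. For a fixed mix of classes the eager algorithm does better than (3) suggests.

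**Theorem 3.** *Fix $\lambda_1$ and $s$. If $\lambda_1\ge1-\delta$, then $p^*=1$ at every load. Otherwise, as $\rho\to1$, we have $p^*\to\lambda_1/(1-\delta)$ and*
$$W(p^*)-W(1)\to\frac\alpha\delta\Big(1-\frac\delta{\lambda_2}\Big)\Big(\lambda_2+\lambda_1\frac{\lambda_1s^2+\lambda_2}{\lambda_1s+\lambda_2}\Big).\tag{4}$$
*This limit is less than $e-1$, and it tends to $e-1$ as $s\to1$.*

For example, take $\lambda_1=0.2$ and $m_2=2m_1$. In light traffic the algorithm learns the reversed order. In heavy traffic it prefers the short class only about 29 per cent of the time, yet the cost is only about 0.92 of an extra waiting job.

## PROOF OF THE MAIN RESULTS

Call the arrival and service times the *job data*. The busy periods and the jobs in them depend only on the job data, and are independent and identically distributed. The number $N$ of jobs in a busy period is the total size of a subcritical branching process whose offspring law is a mixture of two geometric laws. Thus $EN=1/\eta$ and $N$ has an exponential moment. Draws are made by comparing independent uniform variables with the current probability.

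### The Queue under a Fixed Priority

Consider a stationary decision under priority $x$. Let $Q=(Q_1,Q_2)\ne(0,0)$ count the jobs present, including the one about to be served. Let $I$ be the class served, $A=(A_1,A_2)$ the arrivals during its service, and $Q^+$ the jobs it leaves behind.

A stationary expectation is $\eta$ times the expected sum over a busy period. In particular $Q$ has all moments. With probability $\eta$ we have $Q^+=(0,0)$, and the next decision then sees one new job. Hence, for $f$ of polynomial growth,
$$E[f(Q^+)-f(Q)]+\eta\,[\lambda_1f(1,0)+\lambda_2f(0,1)-f(0,0)]=0.\tag{5}$$
We call the second bracket the *origin term*. Since $P(I=1)=\lambda_1$, we also have
$$\lambda_1=xP(Q_1>0,Q_2>0)+P(Q_2=0),\qquad P(Q_2=0)\le\lambda_1\le r_1 .\tag{6}$$

**Lemma 1.** *The functions $r_1,r_2$ are Lipschitz, $r_1$ is strictly decreasing, and $r_2$ is strictly increasing.*

*Proof.* Two priorities produce the same schedule in a busy period unless one of its $N$ uniforms falls between them. So the stationary expectation of any polynomially bounded function of $(Q,I)$ is Lipschitz in $x$.

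For monotonicity we compare sample paths, in the spirit of [12]. Describe progress in a busy period by the numbers $(j,l)$ of completed jobs of the two classes. Given the job data, the clock at $(j,l)$ is a function $\tau(j,l)$ that increases in both arguments. Attach a uniform variable to each lattice point and run priorities $x<x'$.

From a common point, the $x'$-path serves class 1 whenever the $x$-path does. So after equally many steps the $x$-path has served no more class 1 jobs than the $x'$-path.

Suppose the $x'$-path finds queue 2 empty at $(j,l)$. Then job $l+1$ of class 2 has not arrived by $\tau(j,l)$. In its first $j+l$ steps the $x$-path serves at most $j$ jobs of class 1, so it cannot have started that job. It is therefore also at $(j,l)$.

Thus the number of decisions with $Q_2=0$ is non-increasing in $x$. By symmetry the number with $Q_1=0$ is non-decreasing. Both change strictly if the busy period has three jobs, one of each class arrives during the first service, and the second uniform lies between $x$ and $x'$. This event has positive probability. ∎

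**Lemma 2.** *Under strict priority to class $i$, we have $r_i=\lambda_i$ and (2) holds.*

*Proof.* Take $i=1$; the other case is symmetric. Class 1 is served exactly when it is present, so $r_1=\lambda_1$. Put $B(z)=E[z^{Q_1};Q_2=0]$ and $\phi_l(z)=1/(1+m_l(1-\lambda_1z))$. Applying (5) to $z^{Q_1}1\{Q_2=0\}$ gives
$$B(z)\big(1-\phi_1(z)/z\big)=P(Q=(0,1))\,\phi_2(z)-\eta(1-\lambda_1z).$$
The left side vanishes at $z=(1-u)/\lambda_1\in(0,1)$. Hence $P(Q=(0,1))=\eta u(1+m_2u)$. Now set $z=1$ and use $u-\lambda_2=m_1u(1-u)$. ∎

### Convergence of the Algorithm

In this subsection constants may depend on the parameters, and $\theta_k$ is either sequence of Theorem 1. Let $F_n$ be the history of the first $n$ busy periods and $k_n$ the number of jobs in them. Put
$$X_n=p(k_n),\qquad\gamma_n=\theta_{k_n},\qquad\Delta_n=X_{n+1}-X_n,\qquad\pi(x)=x(1-x).$$
Let $S_n$ be the total variation of $p(k)$ over $k_n\le k\le k_{n+1}$.

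**Lemma 3.** *There are constants $C,\gamma_*>0$ and $F_n$-measurable variables $\omega_n\in[0,1]$, depending only on the job data and tending to zero almost surely, such that whenever $\gamma_n\le\gamma_*$,*
$$\big|E[\Delta_n\mid F_n]-\gamma_n\pi(X_n)h(X_n)/\eta\big|\le C\gamma_n\pi(X_n)(\gamma_n+\omega_n),\tag{7}$$
$$E[S_n\mid F_n]\le C\gamma_n\pi(X_n),\qquad E\big[\Delta_n^2e^{\gamma_*|\Delta_n|/\gamma_n}\mid F_n\big]\le C\gamma_n^2\pi(X_n).\tag{8}$$

*Proof.* Choose $\gamma_*$ with $Ee^{4\gamma_*N}<\infty$. Write $\gamma=\gamma_n$. Let $E'$ be expectation given $F_n$ and the job data of the next busy period, which has $N$ jobs.

An upward move has probability at most $p(k)$ and size at most $\gamma(1-p(k))$. The symmetric bound holds for a downward move. So $E'|p(k+1)-p(k)|\le2\gamma E'\pi(p(k))$. As $\pi$ is 1-Lipschitz, iteration gives
$$E'S_n\le2\gamma Ne^{2\gamma N}\pi(X_n).$$
Together with $|\Delta_n|\le S_n\le\gamma N$, this proves (8).

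Given only the history up to a decision, the mean increment of $p(k)$ is
$$\theta_k\pi(p(k))\big[d_1(T(k))1\{Q_1(k)>0\}-d_2(T(k))1\{Q_2(k)>0\}\big].$$
Thus $E[\Delta_n\mid F_n]$ is the conditional mean of the sum of these expressions over the busy period.

Let $\Omega_n$ be the largest value that $\min(1,|T(k)-T^*|)$ can take in this busy period, over all interleavings of the two classes. It depends only on the job data and tends to zero by the strong law. Put $\omega_n=E[\Omega_n^2\mid F_n]^{1/2}$. This tends to zero almost surely, by dominated convergence for conditional expectations along a filtration.

Make four successive replacements in the sum. Up to constant factors, their errors under $E'$ are bounded as follows.

- Replacing $\pi(p(k))$ by $\pi(X_n)$ costs $\gamma NE'S_n$.
- Replacing $\theta_k$ by $\gamma$ costs $\gamma^2N^2\pi(X_n)$.
- Replacing $T(k)$ by $T^*$ costs $\gamma N\Omega_n\pi(X_n)$.
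- Replacing the queues by those under priority $X_n$, with the same uniforms, costs $\gamma N^2\pi(X_n)E'S_n$. Indeed, the two schedules differ with probability at most $NE'S_n$.

The resulting sum has conditional mean $\gamma\pi(X_n)h(X_n)/\eta$. Averaging the errors over the job data gives (7). ∎

The next step is Norman's exponential supermartingale method [13], also used in [3].

**Corollary 1.** *For each $b>0$ there are $b',c'>0$ and $c\in(0,\gamma_*]$ with the following property. If $h(X_n)\ge b$, $\gamma_n+\omega_n\le b'$, and $\gamma\ge\gamma_n$ is $F_n$-measurable, then*
$$E[e^{-c\Delta_n/\gamma}\mid F_n]\le1-c'(\gamma_n/\gamma)\pi(X_n).\tag{9}$$
*If instead $h(X_n)\le-b$, the same bound holds for $e^{c\Delta_n/\gamma}$.*

*Proof.* Use $e^y\le1+y+y^2e^{|y|}$ with (7) and (8). Choose first $b'$ and then $c$ small. ∎

**Proof of Theorem 1.** (a) We have $\gamma_n\sim\eta/n$ almost surely and $\gamma_n\le1/(n+2)$. By (8) the martingale part of $X_n$ converges. By (7) the drift is $\gamma_n[\pi(X_n)h(X_n)/\eta+o(1)]$. Hence a compact interval on which $\pi h$ does not vanish can eventually be crossed in only one direction. So $X_n$ converges, and since $\sum\gamma_n=\infty$, its limit lies in $\{0,p^*,1\}$.

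Suppose $p^*>0$, so that $h(0)>0$. To exclude the limit 0 we use the urn normalisation of [5], [6]. The sequence $(k+1)p(k)$ never decreases, and it gains 1 at each rewarded draw of class 1. A busy period opens with such a draw with conditional probability $\lambda_1X_nd_1(T(k_n))$. These probabilities have infinite sum, since $X_n\ge1/(2k_n+2)$. The conditional Borel–Cantelli lemma therefore gives $X_n/\gamma_n\to\infty$.

Take $b=h(0)/2$. Start $\exp(-cX_n/\gamma_{n_0})$ at time $n_0$ and stop it when the conditions of (9) first fail. This is a bounded supermartingale. So the probability that it is never stopped and $X_n\to0$ is at most $E\exp(-cX_{n_0}/\gamma_{n_0})$, which tends to zero. As $n_0\to\infty$ these events increase to $\{X_n\to0\}$, up to a null set. The limit 0 is thus excluded. Symmetrically, the limit 1 is excluded when $p^*<1$. Since $S_n\le\gamma_n(k_{n+1}-k_n)\to0$, we get $p(k)\to p^*$.

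Now run priority $p^*$ on the same data and uniforms. For any $a>0$, the two schedules eventually agree in every busy period that has no uniform within $a$ of $p^*$. The total wait in a busy period is at most $N$ times its duration, which is integrable. Apply the strong law and let $a\to0$ to obtain the second assertion.

(b) We have $\theta\sum_{n\le t_0/\theta}\omega_n\to0$ for each $t_0$. By (7), (8), Doob's inequality and Gronwall's inequality, $X_n-x(\theta n)\to0$ in probability, uniformly for $n\le t_0/\theta$. Here $x(\cdot)$ solves $\dot x=\pi(x)h(x)/\eta$ with $x(0)=1/2$, and so it tends to $p^*$.

Choose $t_0$ large and put $n_0=\lfloor t_0/\theta\rfloor$. With probability tending to one, $|X_{n_0}-p^*|\le a/4$. Take $b>0$ such that $|h(x)|\ge b$ whenever $|x-p^*|\ge a/4$. With probability tending to one we also have $\theta+\omega_n\le b'$ for all $n\ge n_0$. Stop the process if this fails.

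Let $\Phi_n=\exp(\pm c(X_n-p^*)/\theta)$. Where $\Phi_n\ge e^{ca/(4\theta)}$ use Corollary 1, and elsewhere use $|\Delta_n|\le\theta N$. This gives
$$E[\Phi_{n+1}\mid F_n]\le\Phi_n+Ce^{ca/(4\theta)} .$$
By the maximal inequality, $|X_n-p^*|$ exceeds $a/2$ for some $n_0\le n\le n_1$ with probability at most $Cn_1e^{-ca/(4\theta)}+o(1)$. The same bound covers the event that $\theta N>a/2$ in one of these busy periods. Take $n_1=\lceil e^{c_1/\theta}\rceil$ with $c_1<ca/4$, and take $t_1>t_0/\eta$.

(c) Suppose $h(1)>0$, and take $b=h(1)$ and $n_0=\lfloor1/\theta\rfloor$. As in (b), with probability tending to one, $X_{n_0}\ge1/4$ and $\theta+\omega_n\le b'$ for all $n\ge n_0$. Stop if the latter condition fails.

Apply (9) to $e^{-cX_n/\theta}\ge e^{-c/\theta}$. It shows that the sum of $\pi(X_n)$ up to stopping has finite mean. By (8), so does the sum of $S_n$. If the process is never stopped, $p(k)$ therefore converges to 0 or 1. The probability that it is never stopped and tends to 0 is at most $Ee^{-cX_{n_0}/\theta}$, which tends to zero. The case $h(0)<0$ is symmetric. ∎

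### The Cost of a Fixed Priority

We return to priority $x$ and choose test functions in (5), as in the drift method [14]. Write $q=\lambda_1$ and
$$V=m_1Q_1+m_2Q_2,\qquad L=E[m_IQ_1],\qquad\nu=P(Q_1=0),\qquad H=E[Q_2;Q_1=0].$$
Let $\xi$ and $\zeta$ be the changes in $Q_1$ and $V$ from $Q$ to $Q^+$. Then $E[\zeta\mid Q,I]=-\eta m_I$. When both queues are non-empty, $\xi$ has mean
$$D=q\bar m-x=qm_2-x(m_2+\eta),\qquad\text{where }\bar m=xm_1+(1-x)m_2 .$$
Write $D^\pm$ for the positive and negative parts of $D$.

We use two classical facts [1]. The time-average numbers $L_i$ of waiting jobs satisfy the conservation law $m_1L_1+m_2L_2=\rho W_0/\eta$. Under strict priority to class $i$, Cobham's formulas give mean waits $W_0/(1-\rho_i)$ for that class and $W_0/((1-\rho_i)\eta)$ for the other.

Averaging over one service gives $L_i=E[m_IQ_i]-\rho_i+\lambda_iW_0$. Since $W_0\ge\rho^2$, conservation yields
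$$m_1L\le E[m_IV]\le\frac{W_0}\eta,\qquad\frac{\rho^3}{m_2\eta}\le W(1)\le\frac{\rho W_0}{m_1\eta}.\tag{10}$$

Next take $f=Q_1^2$ in (5), and use $E[A_1^2\mid I]=qm_I+2q^2m_I^2$. With $\sigma=1-\rho_1+qW_0$, we get
$$q\sigma=(1-\rho_1)E[Q_1;I=1]-qm_2E[Q_1;I=2]=(1-\rho_1)E[Q_1;Q_2=0]-D\,E[Q_1;Q_2>0].\tag{11}$$
The first equality gives $(1-\rho_1)L=\rho_1\sigma+m_2E[Q_1;I=2]$. By conservation, $W(x)-\alpha L$ does not depend on $x$. Hence
$$W(x)-W(1)=\frac{\alpha m_2(1-x)}{1-\rho_1}E[Q_1;Q_2>0]\le\alpha L.\tag{12}$$

**Lemma 4.** *We have $\alpha(1-\delta)<(e-1)\delta$, and $\alpha/\delta\to e-1$ as $\alpha\to0$. Consequently $\alpha\le e\delta$, and $m_2\le e$ whenever $q\le1-\delta$.*

*Proof.* Direct calculation gives
$$\frac{1-\delta}\delta=\frac{e^{(1+s)/2}-1}{1-e^{-(1/s-s)/2}} .$$
The numerator is below $e-1$. The denominator is at least $\alpha$, because $(1/s-s)/2\ge\ln(1/s)$. As $s\to1$ they are asymptotic to $e-1$ and $\alpha$ respectively.

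The inequality rearranges to $\alpha<(e-1+\alpha)\delta\le e\delta$. Finally, $m_2=\rho/(1-q\alpha)$, and $q\le1-\delta$ gives $q\alpha\le\alpha(1-\alpha/e)\le1-1/e$. ∎

From now on $\lesssim$ denotes inequality up to an absolute constant factor.

**Lemma 5.** *If $\rho\ge1/2$, $m_2\le3$ and $0\le x<1$, then*
$$\nu^2\lesssim\eta H,\qquad\eta HL\lesssim1,\qquad\text{and therefore}\qquad L\nu^2\lesssim1 .$$

*Proof.* By continuity assume $x>0$. Note that $m_1<1$ and $m_2\ge1/2$. Given $I$, the number of arrivals is geometric with mean $m_I$, and each belongs to class 1 with probability $q$. Thus, for integers $1\le j\le3$ and $0\le l\le3$,
$$E[|\zeta|^j|\xi|^l\mid I]\lesssim m_I,\qquad E[|\xi|^j|\zeta|^l\mid I=2]\lesssim q,\qquad E[|\xi|^j\mid I=1]\lesssim1 .$$

*Workload estimates.* We claim that for all $t>0$,
$$E[m_IV^2]\lesssim\eta^{-2},\qquad E[m_I^2e^{-tV}]\le8\eta/t.\tag{13}$$
For the first, $f=V^3$ gives $\eta E[m_IV^2]\lesssim E[m_IV]+1$, and (10) applies.

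For the second, take $f=e^{-tV}$, whose origin term is at least $-t$. With conditional probability at least $1/4$ there is no arrival, and then $\zeta=-m_I$. The inequality $e^y\ge1+y+(y^+)^2/2$ therefore gives $E[e^{-t\zeta}\mid I]\ge1+t^2m_I^2/8$. This proves (13).

Since $1\le e^{-tV}+tV$, we obtain $\nu\le32\eta/t+3tH$. Optimising over $t$ proves $\nu^2\lesssim\eta H$.

*A reduction.* By (10), $\eta H\lesssim1$. So the second assertion is immediate whenever $L\lesssim1$. If $D<0$, then $|D|\le1-\rho_1$, and (11) with $\sigma\le4$ gives
$$L\le\bar m\,EQ_1\le4q\bar m/|D| .\tag{14}$$
In particular $L\le4$ if $x>2q\bar m$. We may therefore assume $x\le2q\bar m$.

Then $x\lesssim q$, $D\le3q$, and $\bar m\ge\max(x,1-x)/2\ge1/4$. On $\{Q_2>0\}$ it follows that
$$E[m_I\mid Q]\ge1/4,\qquad E[|\xi|^j|\zeta|^l\mid Q]\lesssim q .$$
Put $J=E[V;Q_2=0]=m_1E[Q_1;Q_2=0]$. Using (11) if $q\le1/2$, and $J\le L$ otherwise, we find
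$$J\lesssim q(1+L).\tag{15}$$

*A bound on $L$.* Let $K^2=E[m_IQ_1^2]$, so that $L\le K$. The function $f=Q_1^2V$ gives
$$\eta K^2=E[(2Q_1\xi+\xi^2)(V+\zeta)]+\eta qm_1 .$$
On $\{Q_2>0\}$ the conditional mean of the integrand is $\lesssim D^+Q_1V+q(V+Q_1+1)$. On $\{Q_2=0\}$ the term $2Q_1V\xi$ has negative conditional mean, and the other terms have conditional mean $\lesssim V$. By (10), (13), (15) and the Cauchy–Schwarz inequality,
$$\eta K^2\lesssim D^+K/\eta+q/\eta+qK .$$
Solving this quadratic inequality gives
$$L\le K\lesssim D^+/\eta^2+\sqrt q/\eta .\tag{16}$$

We also take $f=Q_1V$ and eliminate $J$ by (11). Since $E|\xi\zeta|\lesssim q$, the result is
$$\eta L+m_1D\,E[Q_1;Q_2>0]=D\,E[V;Q_2>0]+x(m_2+\eta)m_2H+O(q).\tag{17}$$

*Case 1: $D\le\eta\sqrt q$.* By (16), $L\lesssim\sqrt q/\eta$, so we may assume $\sqrt q\ge4\eta$. Then $x(m_2+\eta)=qm_2-D\ge q/4$. As $D^+\le\eta$, equation (17) gives $qH\lesssim\eta L+D^-/\eta+q$. Using (14),
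$$\eta HL\lesssim\frac{\eta^2L^2}q+\frac{D^-L}q+\eta L\lesssim1 .$$

*Case 2: $D>\eta\sqrt q$.* By (16), $L\lesssim D/\eta^2$. It suffices to show $H\lesssim\eta/D$, and the following argument does so for every $D>0$.

For $0<z<1$ put
$$u=q(1-z),\qquad\beta_i=\frac1{1+m_iu},\qquad\psi(z)=x\beta_1/z+(1-x)\beta_2 .$$
Here $\psi(z)$ is the mean of $z^\xi$ when both queues are non-empty. For integers $\xi\ge-1$ we have $z^\xi\le1-(1-z)\xi+(1-z)^2\xi^2/z$. Thus, whatever the sign of $D$,
$$\psi(z)-1\le-(1-z)D+Cq(1-z)^2/z .\tag{18}$$

Since $\psi(0+)=\infty$, $\psi(1)=1$ and $\psi'(1)=D>0$, we can choose $z\in(0,1)$ with $\psi(z)=1$. Using $\beta_1-z=\beta_1(1-z)(1-z\rho_1)$, this equation becomes
$$x(1-z\rho_1)\beta_1=z(1-x)qm_2\beta_2 .\tag{19}$$
By (18), $zD\lesssim u$. Also $(1-z)D\le3u$. Hence $D\lesssim u$.

Now take
$$f(Q)=z^{Q_1}(Q_2-c_0),\qquad c_0=\frac{\lambda_2m_1\beta_1}{(1-z)(1-z\rho_1)} .$$
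Since $E[A_2z^{A_1}\mid I=i]=\lambda_2m_i\beta_i^2$, the conditional mean increment of $f$ is
$$\begin{cases}z^{Q_1}(\beta_1/z-1)Q_2&\text{if }I=1,\\ z^{Q_1}\big[-(1-\beta_2)Q_2+\beta_2G\big]&\text{if }I=2,\end{cases}$$
where
$$G=\frac{\rho_1\rho_2\beta_1}{1-z\rho_1}+\rho_2\beta_2-1\le\frac{\rho_2}{1-\rho_1}-1<0 .$$
The mean increment is zero on $\{Q_2=0\}$. It is negative when both queues are non-empty, because $\psi(z)=1$. On $\{Q_1=0\}$ it is at most $-(1-\beta_2)Q_2$.

The origin term is $\lambda_2+c_0u\le\lambda_2/(1-\rho_1)\le1$. So (5) gives $(1-\beta_2)H\le\eta$. As $1-\beta_2\ge u/3\gtrsim D$, the proof is complete. ∎

The next lemma supplies the constant in (3).

**Lemma 6.** *Along any sequence of parameters with $m_1,m_2\to1$, and with any $x\in[0,1)$,*
$$\limsup\sqrt\eta\,L\nu\le1/2 .$$

*Proof.* Here $\eta\to0$. By continuity assume $x>0$. We may pass to a subsequence on which $\sqrt\eta L\nu$ is bounded away from zero, and in this proof constants may depend on the subsequence.

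By (10), $L\lesssim1/\eta$. With Lemma 5 this forces
$$L\asymp1/\eta,\qquad\nu\asymp\sqrt\eta,\qquad H=O(1).$$
As $L\to\infty$, we eventually have $x\le2q\bar m$, so the estimates of the preceding proof apply. By (14), $D^-=O(q\eta)$.

*First step: $q=O(\eta)$.* Suppose instead that $q/\eta\to\infty$ along a subsequence. Fix $y\in(0,1/2)$ and put
$$z=1-y,\qquad t=\sqrt\eta,\qquad g(v)=v^2e^{-v},\qquad f=z^{Q_1}g(tV).$$
The functions $g,g',g''$ are $O(e^{-v/2})$, and $Ee^{-tV/2}=O(t)$ by (13). On $\{Q_2>0\}$ split the increment of $f$ as
$$z^{Q_1}(z^\xi-1)g(tV)+z^{Q_1+\xi}\big[g(tV+t\zeta)-g(tV)\big].$$

The first part has conditional mean at most $-qy\,g(tV)/3$ if $Q_1=0$. By (18), its conditional mean is at most $Cqy(\eta+y)g(tV)$ otherwise.

For the second part use Taylor's formula with $\zeta\ge-3$, $z^\xi\le2$ and $|z^\xi-1|\le|\xi|$. Its conditional mean is $O((\eta+qt)e^{-tV/2})$.

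The event $\{Q_2=0\}$ has probability at most $q$. On it, $f(Q)$ and $E[f(Q^+)\mid Q]$ are $O(t^2Q_1^2z^{Q_1})=O_y(\eta)$. The origin term is $O(\eta)$. Substituting in (5) and dividing by $qyt$, we find
$$\frac{E[g(tV);Q_1=0]}t\le C(\eta+y)+O_y(\eta/q+t).$$
As $y$ is arbitrary, $E[g(tV);Q_1=0]=o(t)$.

For fixed $M>1$, (13) gives $P(tV\le1/M)\le e\,Ee^{-MtV}=O(t/M)$. Also $P(tV>M,Q_1=0)\le3tH/M$. Since $g$ is bounded below on $[1/M,M]$, we obtain $\nu\le Ct/M+o(t)$. For large $M$ this contradicts $\nu\asymp t$.

*Second step: a sharp bound on $\nu$.* Now $q=O(\eta)$ and (16) force $D\asymp q\asymp\eta$. Take $z,u,\beta_i$ as in (19). Since $D\lesssim u=q(1-z)$, the number $1-z$ is bounded away from zero. Equation (19) gives $x=zq(1+o(1))$, so $u\sim D$.

Choose $w\in(0,1)$ such that
$$w=\frac1{1+m_2v},\qquad\text{where }v=u+\lambda_2(1-w).$$
Such a $w$ exists by the intermediate value theorem. Then $v(1-\rho_2+m_2v)=u(1+m_2v)$, whence $v\le(1+o(1))\sqrt u$. Put
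$$\kappa=\frac{(1+m_1v)^{-1}-z}{\beta_1-z},\qquad f=z^{Q_1}(\kappa-w^{Q_2}),$$
and note that $\kappa\to1$. The conditional mean increment of $f$ is
$$\begin{cases}\kappa z^{Q_1}(\beta_1/z-1)(1-w^{Q_2})&\text{if }I=1,\\ -\kappa z^{Q_1}(1-\beta_2)&\text{if }I=2.\end{cases}$$
It vanishes on $\{Q_2=0\}$. Its average is non-positive when both queues are non-empty, again because $\psi(z)=1$. The origin term is $v-\kappa u$. Hence $\kappa(1-\beta_2)\nu\le\eta v$, which gives
$$\nu\le(1+o(1))\,\eta/\sqrt D .$$

*Third step: a sharp bound on $L$.* By (15), $J=O(1)$, so $E[Q_1;Q_2>0]=(L-J)/\bar m\sim L$. By (10), $EV\le(1+o(1))/\eta$. Also $xH=O(\eta)$. Equation (17) now gives
$$(\eta+D)L\le(1+o(1))D/\eta .$$
Multiplying the two bounds,
$$\sqrt\eta\,L\nu\le(1+o(1))\frac{\sqrt{\eta D}}{\eta+D}\le\frac12+o(1).\qquad∎$$

**Proof of Theorem 2.** *The bound at all loads.* A job starts service no later than the time needed to clear the work it finds together with all later arrivals. Hence $W(x)\le W_0/\eta^2$. Since $W(1)\ge W_0$, we get $R(\rho)\le1+8\rho$ for $\rho<1/2$.

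Now let $\rho\ge1/2$ and $x=p^*<1$. Then $h(p^*)\le0$, so
$$q\le r_1\le(1-\delta)r_2\le1-\delta .$$
Thus $\nu\ge\delta\ge\alpha/e$ and $m_2\le e$, by Lemma 4. By (10) and (12),
$$\frac{W(p^*)}{W(1)}-1\le\frac{m_2}{\rho^3}\,\eta\alpha L .\tag{20}$$
If $\alpha\ge\sqrt\eta$, Lemma 5 gives $\alpha L\lesssim1/\alpha\le\eta^{-1/2}$. If $\alpha<\sqrt\eta$, then $m_1\gtrsim1$, and (10) gives $\alpha L\lesssim\alpha/\eta\le\eta^{-1/2}$. This proves the first assertion.

*The upper limit in (3).* Take any sequence with $\eta\to0$ and $p^*<1$. If $\alpha$ stays away from zero, then $\alpha L=O(1)$ and (20) is $O(\eta)$. If $\alpha\to0$, then $m_1,m_2\to1$, and Lemma 4 gives $\alpha\le(e-1+o(1))\nu$. By Lemma 6, (20) is then at most $(\frac{e-1}2+o(1))\sqrt\eta$. Every sequence has a subsequence of one of these two kinds.

*The lower limit in (3).* Fix $0<c<e-1$ and take $\lambda_1=\eta$ and $\alpha=c\sqrt\eta$. Then $m_2=1-\eta+o(\eta)$. In (2) with $i=2$, the root satisfies $m_2u^2+(1-m_2)u=\eta$. So $u\sim\sqrt\eta$ and $1-r_1(0)\sim\sqrt\eta$. On the other hand,
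$$1-(1-\delta)r_2(0)=\delta+\eta-\delta\eta\sim\frac c{e-1}\sqrt\eta .$$
Hence $h(0)<0$ and $p^*=0$ for small $\eta$. Conservation and Cobham's formulas give
$$W(0)-W(1)=\alpha\lambda_1W_0\Big[\frac1{(1-\rho_2)\eta}-\frac1{1-\rho_1}\Big]\sim\frac\alpha{2\eta}.$$
By (10), $W(1)\sim1/\eta$. The relative error is therefore asymptotic to $c\sqrt\eta/2$. Let $c\uparrow e-1$. ∎

**Proof of Theorem 3.** If $q\ge1-\delta$, then $h(1)\ge d_1q-d_2\ge0$ at every load.

Otherwise $m_2\le e$ by Lemma 4. Let $\rho\to1$ and $x\to x_0\in(q,1)$. Then $D=m_2(q-x_0)+o(1)$ is negative and bounded away from zero. By (14), $EQ_1$ is bounded. Taking $f=Q_1^3$ in (5) gives $|D|EQ_1^2\lesssim1+EQ_1$, so $EQ_1^2$ is bounded too.

By (13), $V\to\infty$ in probability. Since $Q_1\ge V$ on $\{Q_2=0\}$, both $P(Q_2=0)$ and $E[Q_1;Q_2=0]$ tend to zero. By (6), $h(x)\to d_1q/x_0-d_2$. This limit changes sign at $x_0=q/(1-\delta)$, so Lemma 1 gives $p^*\to q/(1-\delta)$.

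Now take $x=p^*$. By (11), $|D|E[Q_1;Q_2>0]-q\sigma\to0$. So (12) tends to
$$\frac{\alpha(1-x_0)q\sigma}{(x_0-q)(1-\rho_1)},$$
with the parameters evaluated at $\rho=1$. There $1-\rho_1=\lambda_2m_2$ and $W_0/m_2=(qs^2+\lambda_2)/(qs+\lambda_2)$. Substitution gives (4).

The last factor of (4) is at most 1, and the middle factor is at most $1-\delta$. Both tend to 1 as $s\to1$. Lemma 4 completes the proof. ∎

## DISCUSSION

1. The eager algorithm withholds strict priority from the short class only if that class is absent at a fraction at least $\delta$ of the decisions. By Lemma 5 the short queue then has mean length $O(\alpha^{-2})$. Each extra job in that queue adds only $\alpha$ to the total, so large differences in service time are protected and small ones matter little. The constant in (3) is approached with a rare short class, $\lambda_1=1-\rho$, and $\alpha$ just below $(e-1)\sqrt{1-\rho}$. The factor $e-1$ comes from the dynamic threshold and the factor $1/2$ from the queue.

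2. For the original update timing of [3], Lemma 3 holds with $h$ replaced by $(d_1-d_2)(r_1+r_2-1)$, which is positive on $[0,1]$. The proofs of Theorem 1(a) and (c) then apply with $p^*=1$. For a fixed mix in light traffic this drift is $O(\rho^2)$, whereas (1) tends to $\lambda_1d_1-\lambda_2d_2$. When that limit is non-zero the eager algorithm does move faster, but its direction depends on the arrival rates.

3. Our results concern the cost of this particular automaton's bias. A scheduler free to rank the sample means directly can avoid the bias. In a discrete-time single server model such a rule has bounded regret [15].

4. With a constant step length, $p(k)$ cannot converge to an interior point. When $h(0)\ge0\ge h(1)$, we have not determined its fate after the exponentially long period of Theorem 1(b). Also, Theorems 2 and 3 let learning finish before the load tends to one. They give no bound on the learning time that is uniform in $\rho$.

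## REFERENCES

[1] L. Kleinrock. *Queueing Systems, Volume II: Computer Applications.* Wiley, 1976, Chapter 3.

[2] V. I. Varshavskii, M. V. Meleshina and M. L. Tsetlin. "Priority Organization in Queueing Systems Using a Model of Collective Behavior." *Problemy Peredachi Informatsii* 4, 1968.

[3] M. R. Meybodi and S. Lakshmivarahan. "A Learning Approach to Priority Assignment in a Two Class M/M/1 Queueing System with Unknown Parameters." 1983. Also School of EECS Technical Report, University of Oklahoma.

[4] M. R. Meybodi. *Learning Automata and Its Application to Priority Assignment in a Queuing System with Unknown Characteristics.* Ph.D. thesis, University of Oklahoma, 1983.

[5] D. Lamberton, G. Pagès and P. Tarrès. "When Can the Two-Armed Bandit Algorithm Be Trusted?" *Annals of Applied Probability* 14, 2004, pp. 1424–1454.

[6] P. Tarrès and P. Vandekerkhove. "On Ergodic Two-Armed Bandits." *Annals of Applied Probability* 22, 2012, pp. 457–476.

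[7] K. S. Narendra and M. A. L. Thathachar. "On the Behavior of a Learning Automaton in a Changing Environment with Application to Telephone Traffic Routing." *IEEE Transactions on Systems, Man, and Cybernetics* 10, 1980.

[8] P. R. Srikantakumar and K. S. Narendra. "A Learning Model for Routing in Telephone Networks." *SIAM Journal on Control and Optimization* 20, 1982.

[9] Y. Jiang, C.-K. Tham and C.-C. Ko. "Delay Analysis of a Probabilistic Priority Discipline." *European Transactions on Telecommunications* 13, 2002.

[10] M. K. Gupta, N. Hemachandra and J. Venkateswaran. "Some Parametrized Dynamic Priority Policies for 2-Class M/G/1 Queues: Completeness and Applications." arXiv:1804.03564.

[11] J. Walraevens, J. S. H. van Leeuwaarden and O. J. Boxma. "Power Series Approximations for Two-Class Generalized Processor Sharing Systems." *Queueing Systems* 66, 2010.

[12] I. M. Verloop, U. Ayesta and S. C. Borst. "Monotonicity Properties for Multi-Class Queueing Systems." CWI Report PNA-E0808, 2008.

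[13] M. F. Norman. "On the Linear Model with Two Absorbing Barriers." *Journal of Mathematical Psychology* 5, 1968.

[14] A. Eryilmaz and R. Srikant. "Asymptotically Tight Steady-State Queue Length Bounds Implied by Drift Conditions." *Queueing Systems* 72, 2012.

[15] S. Krishnasamy, A. Arapostathis, R. Johari and S. Shakkottai. "On Learning the cμ Rule in Single and Parallel Server Networks." arXiv:1802.06723.
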